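# WORST-CASE TRAFFIC CAPACITY OF A WDM EPON WITH PARTIAL WAVELENGTH SHARING IN THE SMALL GRANT LIMIT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a WDM EPON with fixed transmitters, each optical network unit reaches only some of the $L$ upstream wavelengths, and limiting the size of grants can then waste capacity. We determine how large this loss can be in the limit of zero switchover times and infinitesimal grants, where round robin becomes head of line processor sharing. For mutually independent stationary ergodic inputs, the fraction of the natural capacity region that round robin guarantees on every network is $(1+o(1))/\sqrt L$. A network with at most two transmitters per unit attains this bound. Without independence the fraction is exactly $2/(L+1)$. We also show that, for large $L$, no weights or priorities chosen without knowledge of the loads can guarantee more than $6\sqrt{(\log L)/L}$, even for Poisson traffic.

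## 1. INTRODUCTION

Wavelength division multiplexing (WDM) provides an Ethernet passive optical network (EPON) with several upstream channels. Since transmitters are costly, an optical network unit (ONU) may be able to use only a few of them. This arrangement is called partial sharing. Its natural stability condition is that every group of ONUs offers less load than the number of wavelengths it can reach.

Antunes, Fricker, Robert and Roberts [1] show that this condition suffices for GATE-driven round robin scheduling when grants are unlimited. Grants have to be limited in practice, to keep cycles short and to protect ONUs from each other. To examine the effect, they pass to the limit where switchover times vanish and grants are infinitesimal. Each wavelength is then split equally between the backlogged ONUs that can use it. In their example with two ONUs and two wavelengths, equal loads can be carried only up to $3/4$ of the natural limit. They note that a priority rule repairs this example, and suggest that scheduling could be optimized.

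Two questions follow. How much capacity can be lost with $L$ wavelengths? How much can weights and priorities recover? We study both in the same limiting model.

Let $\alpha^*(L)$ be the largest fraction of the natural capacity region that round robin guarantees for all networks with $L$ wavelengths and all independent stationary ergodic inputs. Our main result, Propositions 1 and 3, is that for large $L$,

$$\frac{1-L^{-1/7}}{\sqrt L}\le\alpha^*(L)\le\frac1{\sqrt L}+\frac9L. \tag{1}$$

We also prove $0.4/\sqrt L\le\alpha^*(L)\le\sqrt{2/L}$ for every $L\ge2$. The upper bounds come from a star network. The lower bounds are the main work, since they are uniform in the number of ONUs, the topology and the traffic distributions. They rely on independence: without it the guaranteed fraction is exactly $2/(L+1)$ (Proposition 4).

For the second question, we consider all schedulers whose rates depend only on the set of backlogged ONUs and do not increase as this set grows. They include weighted sharing and static priorities, set separately on each wavelength. For large $L$ we construct one network on which every such scheduler, if chosen before the loads, is unstable for some Poisson traffic within a fraction $6\sqrt{(\log L)/L}$ of the natural region (Proposition 5). In the worst case, such optimization therefore improves on round robin by a factor of at most $O(\sqrt{\log L})$.

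**Related work.** The closest result is Example 1 of [1], which is the case $L=2$ of our star. We know of no earlier estimate of the worst-case loss as a function of $L$. Stability of multi-server polling is studied by Down [7] and by Fricker and Jaïbi [8]. The sequels [2, 3] to [1] deal with tunable transmitters. In that setting, the mean field analysis of [2] indicates that the natural conditions become sufficient in large systems without overhead. Relation (1) shows that partial sharing can behave in the opposite way.

Brandt and Brandt [6] give stability conditions for multi-server head of line processor sharing that are tight over all stationary ergodic inputs. Proposition 4 is in their spirit, but their model has no restriction on which server may attend which queue. Harrison [9] shows that a static priority rule can destabilize two flexible servers, and Key and Massoulié [11] show that uncoordinated multipath transfers can lose stability. Policies that use more information, such as balanced fairness, attain the natural region [4].

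We use Loynes' method [12] and comparisons with saturated queues, as do [6] and Borst, Jonckheere and Leskelä [5]. One step of Proposition 3 encodes a large set by a small sample, an idea familiar from the Kleitman–Winston method in combinatorics [13]. Our condition on schedulers is called cross-monotonicity in cost sharing, where impossibility results are also obtained by averaging over symmetric instances [10].

Section 2 sets out the model and the comparison tools. Section 3 proves (1), Section 4 treats dependent traffic, and Section 5 treats optimized schedulers.

## 2. PARTIAL SHARING MODEL

We define the limiting system directly. All results concern this system.

2.1. **Network and traffic.** There are $L\ge2$ wavelengths of unit rate and finitely many ONUs. ONU $i$ can transmit simultaneously on a non-empty set $\mathcal L_i$ of wavelengths. For a set $\mathcal O$ of ONUs, let $\mathcal L(\mathcal O)=\bigcup_{i\in\mathcal O}\mathcal L_i$.

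Finitely many packets arrive in any bounded interval, and $A_i(s,t]$ is the work brought to ONU $i$ during $(s,t]$. The inputs $(A_i)$ are jointly stationary and ergodic, with loads $\rho_i=\mathbb E A_i(0,1]\in(0,\infty)$. Traffic is *independent* if the processes $A_i$ are mutually independent.

Let $W_i(t)$ be the work in queue $i$, and let $\mathcal B(t)=\{i:W_i(t)>0\}$ be the backlogged set. Unless stated otherwise, the system starts empty at time $0$. It is *stable* if the laws of $W(t)$, $t\ge0$, are tight.

2.2. **Schedulers.** A scheduler specifies rates $\varphi_i(\mathcal B)\ge0$, for $i\in\mathcal B$, such that

$$\sum_{i\in\mathcal O}\varphi_i(\mathcal B)\le|\mathcal L(\mathcal O)|\quad\text{for all }\mathcal O\subseteq\mathcal B. \tag{2}$$

It is *monotone* if $\varphi_i(\mathcal B)\ge\varphi_i(\mathcal B')$ whenever $i\in\mathcal B\subseteq\mathcal B'$. For $i\notin\mathcal B$ we set $\varphi_i(\mathcal B)=\varphi_i(\mathcal B\cup\{i\})$. Thus $\varphi_i(t)=\varphi_i(\mathcal B(t))$ is the rate *offered* to ONU $i$, and its queue drains at rate $s_i(t)=\varphi_i(t)\mathbf 1\{W_i(t)>0\}$. The dynamics are well defined because $\mathcal B(t)$ can only shrink between arrivals.

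*Round robin* is the monotone scheduler

$$\varphi_i(\mathcal B)=\sum_{l\in\mathcal L_i}\frac1{n_l(\mathcal B)}\quad(i\in\mathcal B),\qquad n_l(\mathcal B)=|\{j\in\mathcal B:l\in\mathcal L_j\}|.$$

2.3. **Guaranteed capacity.** The loads are *$\alpha$-feasible* if

$$\sum_{i\in\mathcal O}\rho_i\le\alpha|\mathcal L(\mathcal O)|\quad\text{for all }\mathcal O.$$

The natural condition of [1] is $\alpha$-feasibility for some $\alpha<1$. By the max-flow min-cut theorem, $\alpha$-feasibility is equivalent to the existence of numbers $x_{il}\ge0$, zero for $l\notin\mathcal L_i$, with

$$\sum_l x_{il}=\rho_i,\qquad\sum_i x_{il}\le\alpha. \tag{3}$$

We define $\alpha^*(L)$ as the supremum of those $\alpha$ for which round robin is stable on every network with $L$ wavelengths under every independent $\alpha$-feasible traffic.

2.4. **Comparison tools.** The first two lemmas are standard. We write

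$$\langle X\rangle=\frac1T\int_0^T\mathbb E X(t)\,dt.$$

Bounds on such averages hold for all $T>0$ unless a limit is indicated.

**Lemma 1.** *Let two systems have rates with $\varphi_i(\mathcal B)\ge\varphi_i'(\mathcal B')$ whenever $i\in\mathcal B\subseteq\mathcal B'$. Suppose $W(0)\le W'(0)$, with infinite values allowed, and suppose every packet fed to the first system is also fed to the second. Then $W(t)\le W'(t)$ for all $t$.*

*Proof.* Arrivals preserve the order. Consider an interval without arrivals on which both backlogged sets are constant, and suppose the order holds at its start. Then $\mathcal B\subseteq\mathcal B'$. Queues in $\mathcal B$ drain at least as fast in the first system, and its other queues are empty. The result follows by induction over these intervals. □

For a monotone scheduler, let $W^{(u)}$ be the process started empty at time $-u$. By Lemma 1 it increases with $u$ to a stationary ergodic process $W^\infty$, possibly infinite, with backlogged set $\mathcal B^\infty$. Since $W(u)$ has the law of $W^{(u)}(0)$, stability means that $W^\infty(0)$ is almost surely finite. Also, $\mathbb E\varphi_i(t)$ decreases to

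$$c_i=\mathbb E\varphi_i(\mathcal B^\infty(0))=\lim_{T\to\infty}\langle\varphi_i\rangle.$$

**Lemma 2.** *Under a monotone scheduler:*

*(a) if $\rho_i<c_i$ for all $i$, the system is stable;*

*(b) if the system is stable, then $\langle s_i\rangle\to\rho_i$ as $T\to\infty$, so that $\rho_i\le c_i$ for all $i$;*

*(c) if the system is unstable, then $\mathbb P(W_i(t)>0)\to1$ for some $i$.*

*Proof.* Going back to the start of the current backlog period gives

$$W_i^{(u)}(0)\le\sup_{v\ge0}\Big(A_i[-v,0]-\int_{-v}^0\varphi_i(\mathcal B^\infty(t))\,dt\Big).$$

If $\rho_i<c_i$, the right side is finite by the ergodic theorem. This proves (a).

For (b), tightness gives $W_i(T)/T\to0$ in probability. These variables are dominated by the uniformly integrable family $A_i(0,T]/T$, $T\ge1$. Hence $\rho_i-\langle s_i\rangle=\mathbb EW_i(T)/T\to0$.

For (c), the event $\{W_i^\infty(0)=\infty\}$ is shift invariant, since only finitely much work arrives or leaves in a bounded interval. If the system is unstable, this event has positive probability, and hence probability one, for some $i$. □

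We shall compare each ONU with an isolated queue. Let $V_i^r(t)$ be the work in an initially empty queue with input $A_i$ and constant service rate $r$, and let $J_i^r(t)=\mathbf 1\{V_i^r(t)>0\}$. This indicator depends only on $A_i$ and is non-increasing in $r$. Its mean is non-decreasing in $t$, and $r\langle J_i^r\rangle\le\rho_i$. Consequently,

$$\mathbb E J_i^r(t)\le\rho_i/r\quad\text{for all }t. \tag{4}$$

If $\rho_i<r$, Lemma 2 shows that $\mathbb EJ_i^r(t)\to\rho_i/r$.

**Lemma 3.** *For every $r>0$,*

$$\big\langle(1-J_i^r)s_i\big\rangle\le r\big\langle J_i^r\,\mathbf 1\{\varphi_i<r\}\big\rangle.$$

*Proof.* The difference $D=W_i-V_i^r$ is continuous and piecewise linear, with $D(0)=0$. Thus

$$0\le D(T)^+=\int_0^T\mathbf 1\{D>0\}\,(rJ_i^r-s_i)\,dt.$$

When $J_i^r=0$ we have $D=W_i$, and the integrand equals $-s_i$. When $J_i^r=1$ and $D>0$ we have $s_i=\varphi_i$, so the integrand is at most $r\mathbf 1\{\varphi_i<r\}$. In the remaining case it is zero. Rearrange and take expectations. □

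## 3. CAPACITY UNDER INDEPENDENT TRAFFIC

Throughout this section the scheduler is round robin and traffic is independent.

3.1. **A star network.** The loss in the following example arises because many ONUs take a share of one wavelength that they do not need.

EXAMPLE 1. Number the wavelengths and the ONUs $0,\dots,L-1$. Let $\mathcal L_0=\{0\}$ and $\mathcal L_j=\{0,j\}$ for $j\ge1$. Every ONU has load $\alpha<1$. Assigning ONU $j$ to wavelength $j$ shows that these loads are $\alpha$-feasible.

**Proposition 1.** *For any independent traffic with these loads, the star is unstable if $\alpha\ge\sqrt{2/L}$. For large $L$ it is unstable at $\alpha=L^{-1/2}+9/L$.*

*Proof.* Let $X(t)$ be the number of backlogged ONUs among $1,\dots,L-1$, so that $\varphi_0=1/(1+X)$. Each of these ONUs is offered a rate between $1$ and $2$. By Lemma 1,

$$Y'\le X\le Y,\qquad Y=\sum_{j\ge1}J_j^1,\quad Y'=\sum_{j\ge1}J_j^2.$$

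As $t\to\infty$, the laws of $Y$ and $Y'$ tend to $\mathrm{Bin}(L-1,\alpha)$ and $\mathrm{Bin}(L-1,\alpha/2)$. For $Z\sim\mathrm{Bin}(L-1,p)$,

$$\mathbb E\frac1{1+Z}=\frac{1-(1-p)^L}{pL}<\frac1{pL}.$$

Hence $c_0<2/(\alpha L)$, and the first claim follows from Lemma 2(b).

For the second claim, $W_j\le V_j^1$ for $j\ge1$, so ONU $j$ has always received at least as much service as its isolated unit rate queue. These ONUs together receive a rate of at most $X+1$. Therefore $\langle Y-X\rangle\le1$. Moreover,

$$\frac1{1+X}-\frac1{1+Y}=\frac{Y-X}{(1+X)(1+Y)}\le\frac{16(Y-X)}{(\alpha L)^2}+\mathbf 1\{1+Y'<\alpha L/4\}.$$

Average, let $T\to\infty$, and apply the Chernoff bound to $Y'$. This gives

$$c_0\le\frac1{\alpha L}+\frac{16}{(\alpha L)^2}+e^{-\alpha(L-1)/16}.$$

For $\alpha L=\sqrt L+9$, the right side is $L^{-1/2}+7/L+o(1/L)$, which is less than $\alpha$ for large $L$. □

With 32 wavelengths, for instance, the star is unstable at 25% load. If the transmitters of ONUs $1,\dots,L-1$ on wavelength $0$ are switched off, it is stable for every $\alpha<1$. Adding transmitters can thus divide capacity by a factor asymptotic to $\sqrt L$.

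3.2. **Late ONUs.** Now consider any network with $\alpha$-feasible loads, and fix $(x_{il})$ as in (3). Let

$$Q=|\mathcal B|,\qquad U=|\mathcal L(\mathcal B)|,\qquad\mathcal P=\{i:J_i^1=1\},$$

all functions of time. The number $U$ of busy wavelengths is also the total service rate, so

$$\langle U\rangle\le\alpha L. \tag{5}$$

An ONU is *late* if it belongs to $\mathcal B\setminus\mathcal P$: it is backlogged, although a dedicated wavelength would have emptied its queue. Let $\Lambda(t)$ be the total rate received by late ONUs.

**Lemma 4.** $\langle\Lambda\rangle\le2\alpha^2L$.

*Proof.* Let $W^+$ be the system with the same inputs and one extra permanent customer on every wavelength. Its rates are $\sum_{l\in\mathcal L_j}1/(1+n_l)$. Let $W^{+,i}$ be the same system with the input of ONU $i$ removed.

In the original system, ONU $i$ adds at most one to each $n_l$. The comparison in Lemma 1, applied to the other ONUs, therefore gives

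$$W_j(t)\le W_j^{+,i}(t)\le W_j^+(t)\qquad(j\ne i).$$

Let $u_l(t)$ be the probability that wavelength $l$ is serving some ONU at time $t$ in $W^+$. Whenever it does so, it gives the ONUs a total rate of at least $1/2$. Hence $\sum_l\langle u_l\rangle\le2\alpha L$.

If $\varphi_i(t)<1$, then every wavelength of $\mathcal L_i$ is used by a backlogged ONU other than $i$. Each of these wavelengths is then serving some ONU in $W^{+,i}$. That process is independent of $A_i$, and so of $J_i^1(t)$. Using (4) and (3), we obtain

$$\mathbb P\big(J_i^1(t)=1,\ \varphi_i(t)<1\big)\le\rho_i\min_{l\in\mathcal L_i}u_l(t)\le\sum_l x_{il}u_l(t).$$

Summing over $i$ and applying Lemma 3 with $r=1$ gives $\langle\Lambda\rangle\le\alpha\sum_l\langle u_l\rangle\le2\alpha^2L$. □

The next lemma lets us ignore a class of ONUs that receives little service, however numerous that class may be.

**Lemma 5.** *Split $\mathcal B(t)$ into two parts, the first containing $G(t)$ ONUs and the second receiving total rate $S(t)$. Suppose that $\langle G\rangle\le g$ and $\langle S\rangle\le\sigma<1$ for all $T$. The system is stable if*

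$$\frac{(1-\sigma)^2}{1+g}>\alpha.$$

*Proof.* Each backlogged ONU receives a rate of at least $1/Q$. Thus $Q-G\le(1+Q)S$, and

$$1-S\le\frac{1+G}{1+Q}\le\sqrt{\frac{1+G}{1+Q}}.$$

By Cauchy–Schwarz, $(1-\sigma)^2\le(1+g)\langle1/(1+Q)\rangle$. Since $\varphi_i\ge|\mathcal L_i|/(1+Q)$, it follows that $c_i>\alpha|\mathcal L_i|\ge\rho_i$. Lemma 2(a) applies. □

**Proposition 2.** *For every $L\ge2$, round robin is stable under any independent $\alpha$-feasible traffic with $\alpha=0.4/\sqrt L$.*

*Proof.* Take $G=|\mathcal B\cap\mathcal P|$ and $S=\Lambda$. By (4) and Lemma 4 we may use $g=\alpha L$ and $\sigma=0.32$. Then $(1-\sigma)^2=0.4624$, while $\alpha(1+g)=\alpha+0.16<0.45$. □

3.3. **The sharp constant.** To match the star, we show that there is on average essentially at most one backlogged ONU per busy wavelength, once a class receiving negligible service is discarded.

**Proposition 3.** *There is an absolute constant $L_0$ such that, for $L\ge L_0$, round robin is stable on every network with $L$ wavelengths under any independent $\alpha$-feasible traffic with*

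$$\alpha=(1-L^{-1/7})/\sqrt L.$$

*Proof.* Set $\delta=L^{-1/7}$ and $r=L^{-1/2}$, so that $\alpha=(1-\delta)r$. Lemma 4 gives $\langle\Lambda\rangle\le2$. Logarithms are natural, and all asymptotic estimates are uniform in the network, the traffic, $t$ and $T$.

Let $\mathcal R=\{i:J_i^r=1\}$, which contains $\mathcal P$. We apply Lemma 5 with

$$G=|\mathcal B\cap\mathcal R|,\qquad S=\sum_{i\notin\mathcal R}s_i.$$

For the analysis only, give each ONU a random *home* wavelength $h(i)\in\mathcal L_i$, with $\mathbb P(h(i)=l)=x_{il}/\rho_i$. Homes are independent of each other and of the traffic. At a fixed time, the triples $(h(i),J_i^1,J_i^r)$ are independent across ONUs. By (3) and (4), for every $l$,

$$\sum_i\mathbb P(i\in\mathcal P,\ h(i)=l)\le\alpha,\qquad\sum_i\mathbb P(i\in\mathcal R,\ h(i)=l)\le1-\delta. \tag{6}$$

*Step 1: a typical event.* For a set $\mathcal O$ of ONUs, let

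$$H(\mathcal O)=|\{i\in\mathcal R\setminus\mathcal O:h(i)\in\mathcal L(\mathcal O)\}|.$$

Let $\mathcal E=\mathcal E(t)$ be the event that the following all hold:

(i) $|\mathcal P|\le(1-\delta/2)\sqrt L$;

(ii) each wavelength is the home of at most $\log L$ members of $\mathcal R$;

(iii) $H(\mathcal O)\le|\mathcal L(\mathcal O)|+\delta^{-1}(3+|\mathcal O|/2)\log L$ for every $\mathcal O\subseteq\mathcal P$.

Since $\mathbb E|\mathcal P|\le(1-\delta)\sqrt L$, Bernstein's inequality shows that (i) fails with probability at most $\exp(-\delta^2\sqrt L/8)$. A sum of independent indicators with mean at most one reaches $k$ with probability at most $1/k!$. Hence (ii) fails with probability at most $L/\lceil\log L\rceil!$.

For (iii), fix $\mathcal O$. The variable $H(\mathcal O)$ is independent of the event $\{\mathcal O\subseteq\mathcal P\}$. It is a sum of independent indicators, so (6) and the inequality $(1-\delta)(e^\delta-1)\le\delta$ give

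$$\mathbb Ee^{\delta H(\mathcal O)}\le\exp\big((1-\delta)(e^\delta-1)|\mathcal L(\mathcal O)|\big)\le e^{\delta|\mathcal L(\mathcal O)|}.$$

Also $\mathbb P(\mathcal O\subseteq\mathcal P)\le\prod_{i\in\mathcal O}\rho_i$ by (4). Therefore

$$\mathbb E\sum_{\mathcal O\subseteq\mathcal P}L^{-|\mathcal O|/2}e^{\delta(H(\mathcal O)-|\mathcal L(\mathcal O)|)}\le\prod_i\Big(1+\frac{\rho_i}{\sqrt L}\Big)\le e.$$

If (iii) fails, some term of this sum exceeds $L^3$, which has probability at most $e/L^3$.

Altogether $\mathbb P(\mathcal E^c)=O(L^{-3})$. By (6) and independence, $\mathbb E|\mathcal R|^2\le L^2+L$. Cauchy–Schwarz then yields

$$\mathbb E\big[|\mathcal R|\mathbf 1_{\mathcal E^c}\big]=O(L^{-1/2}). \tag{7}$$

*Step 2: the rate $S$.* Lemma 3 gives

$$\langle S\rangle\le r\,\big\langle|\{i\in\mathcal R:\varphi_i<r\}|\big\rangle.$$

If $\varphi_i<r$, the home $l$ of $i$ satisfies $n_l(\mathcal B)>\sqrt L-1$. On $\mathcal E$, such a wavelength gives late ONUs a rate of at least

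$$1-\frac{(1-\delta/2)\sqrt L}{\sqrt L-1}\ge\frac\delta4$$

for large $L$. There are thus at most $4\Lambda/\delta$ such wavelengths. By (ii), they are home to at most $4\Lambda\delta^{-1}\log L$ members of $\mathcal R$. Together with (7), this gives

$$\langle S\rangle=O\Big(\frac{\log L}{\delta\sqrt L}\Big)=o(\delta). \tag{8}$$

*Step 3: covering the crowded wavelengths.* Work on $\mathcal E$, and set $K=L^{1/3}$ and $m=\lceil K^{-1}\sqrt L\log L\rceil$. Call a wavelength *crowded* if at least $K$ members of $\mathcal B\cap\mathcal P$ can use it.

There is a set $\mathcal O\subseteq\mathcal B\cap\mathcal P$ with $|\mathcal O|\le m$ such that $\mathcal L(\mathcal O)$ contains every crowded wavelength. If none is crowded, take $\mathcal O=\emptyset$. Otherwise, sample $m$ members of $\mathcal B\cap\mathcal P$ uniformly with replacement. By (i), a given crowded wavelength is missed with probability at most $(1-K/\sqrt L)^m<1/L$. Some sample therefore misses none.

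This set $\mathcal O$ depends on the state of the network, but (iii) applies to it because (iii) holds for all subsets of $\mathcal P$ at once.

*Step 4: the number $G$.* Still on $\mathcal E$, divide the ONUs $i\in\mathcal B\cap\mathcal R$ into four classes.

(a) *The home of $i$ is in $\mathcal L(\mathcal O)$.* By (iii), the number of such ONUs is at most

$$|\mathcal O|+H(\mathcal O)\le|\mathcal L(\mathcal O)|+m+\delta^{-1}(3+m/2)\log L.$$

(b) *The home is outside $\mathcal L(\mathcal O)$, and $i\in\mathcal P$.* These homes are busy wavelengths. Since $\mathcal O\subseteq\mathcal B$, exactly $U-|\mathcal L(\mathcal O)|$ busy wavelengths lie outside $\mathcal L(\mathcal O)$. Let $\Pi$ be the number of pairs in $\mathcal P$ with a common home. As $k\le1+\binom k2$ for all $k\ge0$, the class has at most $U-|\mathcal L(\mathcal O)|+\Pi$ members.

(c) *The home $l$ is outside $\mathcal L(\mathcal O)$, $i$ is late, and $n_l(\mathcal B)\le2K$.* Each such ONU receives a rate of at least $1/(2K)$, so there are at most $2K\Lambda$ of them.

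(d) *The home $l$ is outside $\mathcal L(\mathcal O)$, $i$ is late, and $n_l(\mathcal B)>2K$.* Wavelength $l$ is not crowded, so it gives more than half of its rate to late ONUs. There are at most $2\Lambda$ such wavelengths. By (ii), the class has at most $2\Lambda\log L$ members.

When these bounds are added, the terms $|\mathcal L(\mathcal O)|$ cancel. On $\mathcal E$ we obtain

$$G\le U+\Pi+2(K+\log L)\Lambda+O(L^{13/42}\log^2L).$$

By (6), $\mathbb E\Pi\le L\alpha^2/2\le1/2$. Using (5), (7) and $\langle\Lambda\rangle\le2$, we find

$$\langle G\rangle\le\alpha L+O(L^{1/3})=(1-\delta+o(\delta))\sqrt L, \tag{9}$$

since $\delta\sqrt L=L^{5/14}$ and $13/42<1/3<5/14$.

By (8) and (9), the ratio in Lemma 5 is at least $(1+\delta-o(\delta))/\sqrt L$. This exceeds $\alpha$ for large $L$. □

Propositions 1 and 3 prove (1). Propositions 1 and 2 give $0.4/\sqrt L\le\alpha^*(L)\le\sqrt{2/L}$ for all $L\ge2$, the upper bound being trivial for $L=2$.

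## 4. CAPACITY UNDER DEPENDENT TRAFFIC

Synchronized arrivals can put many backlogged ONUs on very few wavelengths. This changes the order of the guarantee.

**Proposition 4.** *Allow arbitrary jointly stationary ergodic inputs. If $\alpha<2/(L+1)$, round robin is stable on every network with $L$ wavelengths and $\alpha$-feasible loads. If $\alpha>2/(L+1)$, it is unstable for some such network and traffic.*

*Proof.* Suppose an $\alpha$-feasible system is unstable. Take $i$ as in Lemma 2(c), and choose $l\in\mathcal L_i$. Let $S_l$ be the total rate received by the ONUs $j$ with $\mathcal L_j=\{l\}$. Feasibility gives $\langle S_l\rangle\le\alpha$, and (5) still holds.

While $i$ is backlogged, either $U\ge2$, or $l$ is the only busy wavelength and $U=S_l=1$. In both cases $U+S_l\ge2$. Averaging and letting $T\to\infty$ gives $2\le\alpha(L+1)$. This proves the first statement.

For the second, take the star and replace each ONU $j\ge1$ by a group of $M$ ONUs, all with wavelength set $\{0,j\}$. Let $\theta$ be uniform on $[0,1]$. At the times $\theta+j/(L+1)+k$, $k\in\mathbb Z$, every ONU of group $j$ receives a packet of size $2/(M(L+1))$. ONU $0$ receives a packet of size $\alpha$ at the times $\theta+k$. This traffic is stationary and ergodic. Assigning group $j$ to wavelength $j$, and ONU $0$ to wavelength $0$, shows that it is $\alpha$-feasible.

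The members of a group always have equal workloads, and together they receive a rate of at most $2$. They therefore all stay backlogged for a time at least $1/(L+1)$ after each of their arrivals. These $L-1$ intervals in each period are disjoint, and during them $\varphi_0\le1/(M+1)$. Hence

$$c_0\le\frac2{L+1}+\frac1{M+1},$$

which is less than $\alpha$ for large $M$. By Lemma 2(b), the system is unstable. □

## 5. OPTIMIZED SCHEDULING

5.1. **Weights and priorities.** Unequal grant limits or visit frequencies are represented in the limiting model by weights $w_{il}>0$ and rates

$$\varphi_i(\mathcal B)=\sum_{l\in\mathcal L_i}\frac{w_{il}}{\sum_{j\in\mathcal B:\,l\in\mathcal L_j}w_{jl}}.$$

These schedulers are monotone. So are those in which each wavelength follows its own priority order, or its own priority classes with weights inside each class.

The star is repaired by giving ONU $0$ priority. More generally, if the loads are known and $\alpha$-feasible with $\alpha<1$, the constant rates $\varphi_i=\rho_i/\alpha$ satisfy (2) and are stabilizing. The question is what a scheduler designed from the topology alone can achieve.

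5.2. **A limit for all monotone schedulers.** In the next network the topology gives no clue as to which ONU needs the shared wavelengths.

EXAMPLE 2. Let $\alpha=6\sqrt{(\log L)/L}$ and $d=\lfloor3/\alpha\rfloor$. There are $N=L-d$ ONUs. Each has one private wavelength and can also use $d$ wavelengths common to all.

**Proposition 5.** *Let $L$ be sufficiently large. For every monotone scheduler on this network, there is an ONU $i$ for which the following traffic is unstable: packets have unit size and arrive in independent Poisson processes, of rate $\alpha(d+1)$ at ONU $i$ and rate $\alpha$ at every other ONU. This traffic is $\alpha$-feasible.*

*Proof.* A non-empty set $\mathcal O$ has load at most $\alpha(|\mathcal O|+d)=\alpha|\mathcal L(\mathcal O)|$, which gives feasibility.

Consider the system in which ONU $i$ is permanently backlogged, while the others start empty and receive unit packets at Poisson rate $\gamma$. Let $\psi_i^\gamma(t)\le d+1$ be the rate of ONU $i$ in this system. Set

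$$m=\lceil\log(d+1)\rceil,\qquad\beta=\alpha/m.$$

By Lemma 1 and stationarity, $\mathbb P(\psi_i^\beta(t)>2)$ is non-increasing in $t$. Let $p_i$ be its limit.

*Step 1: choice of $i$.* Run the ordinary system from empty, with Poisson rate $\beta$ at every ONU. Construct all the $\psi_i^\beta$ from the same arrivals. By Lemma 1, $s_i\ge\psi_i^\beta$ whenever $i$ is backlogged. Moreover, $\psi_i^\beta$ is independent of the arrivals at $i$.

Let $e_i=(s_i-1)^+$. Applying (2) to the set $\{i:s_i>1\}$ gives $\sum_ie_i\le d$. If $\tau$ is the first arrival time at ONU $i$, then

$$\int_\tau^{\tau+1/2}e_i(t)\,dt\ge\int_\tau^{\tau+1/2}\mathbf 1\{\psi_i^\beta(t)>2\}\,dt. \tag{10}$$

Indeed, if $i$ stays backlogged throughout the interval, the integrands are ordered. Otherwise it receives at least one unit of service in the interval, and the left side is at least $1/2$.

Take expectations in (10) on the event $\{\tau\le1\}$. By independence, and since $\beta\le1$,

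$$\mathbb E\int_0^{3/2}e_i(t)\,dt\ge(1-e^{-\beta})\frac{p_i}2\ge\frac{\beta p_i}4.$$

Summing over $i$ gives $\sum_ip_i\le6d/\beta$. Since $m\le\frac12\log L+1$ and $N\sim L$, some ONU $i$ satisfies

$$p_i\le\frac{6dm}{\alpha N}\le\frac{18m}{\alpha^2N}\le\frac14+o(1)<\frac1e.$$

Fix this $i$, and a time $t_0$ with $\mathbb P(\psi_i^\beta(t_0)>2)\le1/e$.

*Step 2: superposition.* Poisson traffic of rate $\alpha$ is the superposition of $m$ independent copies of traffic of rate $\beta$. By Lemma 1, $\psi_i^\alpha(t_0)$ is at most the minimum of $m$ independent copies of $\psi_i^\beta(t_0)$. Therefore

$$\mathbb E\psi_i^\alpha(t_0)\le2+(d+1)e^{-m}\le3.$$

For $t\ge t_0$, emptying the other queues at time $t-t_0$ can only increase the rate of $i$ at time $t$. The rate obtained in this way is a stationary ergodic process in $t$, with mean at most $3$. Thus, almost surely,

$$\limsup_{T\to\infty}\frac1T\int_0^T\psi_i^\alpha(t)\,dt\le3<\alpha(d+1). \tag{11}$$

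*Step 3: instability.* Give ONU $i$ its Poisson input of rate $\alpha(d+1)$. By (11), there is a constant $w$ such that, with positive probability,

$$w+A_i(0,T]-\int_0^T\psi_i^\alpha(t)\,dt$$

is positive for all $T$ and tends to infinity. On this event, the system started with work $w$ at ONU $i$ and none elsewhere evolves like the saturated system, and $W_i(T)\to\infty$.

From the empty state, $W_i(1)\ge w$ has positive probability. Lemma 1 and the independence of Poisson increments then show that $W_i(T)\to\infty$ with positive probability. The system is unstable. □

## 6. CONCLUSIONS

The loss found in [1] for two wavelengths grows without bound with their number. In the small grant limit with zero switchover times, round robin guarantees a fraction $(1+o(1))/\sqrt L$ of the natural capacity region for independent traffic, and exactly $2/(L+1)$ for general stationary ergodic traffic. Monotone schedulers designed without the loads can improve the first guarantee by a factor of at most $O(\sqrt{\log L})$. A constant guarantee therefore requires knowledge of the loads or a scheduler outside this class, such as one that uses queue sizes or varies with time.

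We do not know whether the factor $\sqrt{\log L}$ in Proposition 5 can be removed. Nor have we analyzed grants of positive finite size, which lie between the present model and the unlimited grants of [1].

## REFERENCES

[1] N. Antunes, C. Fricker, Ph. Robert and J. Roberts. Upstream traffic capacity of a WDM EPON under online GATE-driven scheduling. arXiv:1002.2384, 2010.

[2] N. Antunes, C. Fricker, Ph. Robert and J. Roberts. Traffic capacity of large WDM passive optical networks. arXiv:1002.2385, 2010.

[3] N. Antunes, C. Fricker and J. Roberts. Stability of multi-server polling system with server limits. *Queueing Systems*, 68, 2011.

[4] T. Bonald and C. Comte. Balanced fair resource sharing in computer clusters. arXiv:1604.06763, 2016.

[5] S. Borst, M. Jonckheere and L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dynamic Systems*, 18, 2008.

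[6] A. Brandt and M. Brandt. On the stability of the multi-queue multi-server processor sharing with limited service. *Queueing Systems*, 56:1–8, 2007.

[7] D. Down. On the stability of polling models with multiple servers. *Journal of Applied Probability*, 35:925–935, 1998.

[8] C. Fricker and M. R. Jaïbi. Stability of multi-server polling models. INRIA Research Report 3347, 1998.

[9] J. M. Harrison. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. *Annals of Applied Probability*, 8, 1998.

[10] N. Immorlica, M. Mahdian and V. S. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4, 2008.

[11] P. Key and L. Massoulié. Fluid models of integrated traffic and multipath routing. *Queueing Systems*, 53, 2006.

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58, 1962.

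[13] W. Samotij. Counting independent sets in graphs. *European Journal of Combinatorics*, 48, 2015.
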